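# Sharp Thresholds for Hadamard-MultiRademacher Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast transforms built from random signs are widely used in place of Haar-distributed rotations. We determine when the Hadamard-MultiRademacher (HMD) construction of Choromanski, Rowland, Chen and Weller is a valid substitute in dimension $d=2^L$. An HMD matrix has $L$ butterfly layers, and we append $r\le L$ more. As $d\to\infty$, the joint image of any $k$ orthonormal vectors approaches its Haar counterpart in normalised Wasserstein distance, uniformly over inputs, if and only if $r/k\to\infty$. Hence two HMD matrices randomise $k$ vectors exactly when $k=o(\log d)$, whereas no bounded number of Hadamard-Rademacher matrices randomises even one. For one vector, the construction needs $(\frac12+o(1))d\log_2d$ Givens transformations, and no Givens scheme has a smaller leading constant. For Gaussian kernel estimation with $d$ frequencies, at distances bounded away from zero and infinity, the worst-case threshold for beating independent sampling is $r=L/2+O(1)$.

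## 1. Introduction

Orthogonal Monte Carlo (OMC) reduces variance by drawing sample directions from the rows of a Haar-distributed orthogonal matrix. Such matrices are expensive, so practitioners use structured substitutes, known as approximate OMC (AOMC).

Choromanski et al. (2019) wrote the main AOMC schemes as products of Givens transformations. This led them to the HMD matrix, a fast Hadamard transform with fresh random signs before every layer. It needs no more arithmetic than the usual Hadamard-Rademacher (HD) matrix, which has random signs only at its input. In their experiments, HMD brought a fixed vector much closer to the uniform law. Their theory does not explain this: their dot-product error formula for HMD is the same as that for HD, and their non-linear guarantee concerns Kac's random walk.

We show what the extra signs achieve and where the gain ends.

1. We prove that HMD layers make the whole output, and not only a few coordinates, close to that of a Haar rotation. Two HMD matrices do this for $o(\log d)$ vectors at once; see Section 4.1.
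2. We give matching lower bounds on the number of vectors and the number of layers. For one vector, the leading constant is optimal among all products of Givens transformations; see Section 4.2.
3. We extend the Gaussian kernel guarantee of Choromanski et al. to HMD with $d$ frequencies, and locate its threshold at one and a half matrices; see Section 4.3.

The main difficulty is discreteness. Wasserstein bounds for random rotations are usually proved by coupling continuous angles, and HMD has none. We use an entropy argument instead.

## 2. Approximate Orthogonal Monte Carlo

Throughout, $d=2^L\ge2$ and $\mathbf Q$ is Haar-distributed on $\mathscr O(d)$. A *Givens transformation* is an orthogonal matrix that acts on only two coordinates. For random matrices, $W_2(\mathbf A,\mathbf B)$ is the infimum of $(\mathbb E\|\mathbf A-\mathbf B\|_F^2)^{1/2}$ over couplings. The letter $C$ denotes universal constants.

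**Definition 2.1.** The *$k$-vector error* of a random orthogonal matrix $\mathbf M$, for $1\le k\le d$, is

$$\mathcal W_k(\mathbf M)=\sup\left\{k^{-1/2}\,W_2(\mathbf{MX},\mathbf{QX}):\ \mathbf X\in\mathbb R^{d\times k},\ \mathbf X^\top\mathbf X=\mathbf I_k\right\}.$$

The error lies in $[0,\sqrt2]$ and controls every Lipschitz function of the output. For example, suppose a unit vector is rotated and then rounded to the nearest point of an arbitrary codebook in $\mathbb R^d$. Replacing $\mathbf Q$ by $\mathbf M$ changes the root mean squared distortion by at most $\mathcal W_1(\mathbf M)$.

**Problem 2.2.** *Which AOMC schemes have $\mathcal W_k\to0$ as $d\to\infty$, and at what cost?*

### 2.1. Schemes with Continuous Angles

Kac's walk mixes on the sphere in $O(d\log d)$ steps (Pillai & Smith, 2017), with a total variation cutoff from a coordinate vector (Jain & Mizgerd, 2026). On $k$ vectors it mixes in Wasserstein distance in $O(d(k+\log d)\log d)$ steps (Pillai et al., 2026). Chen et al. (2026) treat a parallel version. These results reach finer accuracy than ours, using continuous random angles.

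### 2.2. Schemes with Fixed Angles

The HD chain is $\mathbf S_T=\mathbf{HD}_T\cdots\mathbf{HD}_1$. Here $\mathbf H$ is the normalised Hadamard matrix, and the $\mathbf D_t$ are independent diagonal matrices of independent uniform signs. Zilca & Mendelson (2026) showed that each coordinate of $\mathbf S_2\mathbf x$ has the correct limit law, but that the worst-case Wasserstein error of the whole vector does not vanish.

Random walks with angle $\pi/4$ are known to give dimensionality reduction (Jain et al., 2022; Chiclana, 2026). We know of no earlier proof that any of these fixed-angle schemes, or HMD, has $\mathcal W_1\to0$ at cost $O(d\log d)$.

## 3. The Hadamard-MultiRademacher Chain

Index coordinates by $\lambda\in\{0,1\}^L$. The matrix $\mathbf F_j$ pairs indices that differ only in bit $j$, and applies

$$(u,v)\mapsto\left(\frac{u+v}{\sqrt2},\frac{u-v}{\sqrt2}\right)$$

to each pair. Extend the notation periodically by $\mathbf F_{j+L}=\mathbf F_j$.

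**Definition 3.1.** The *HMD chain* after $t$ layers is $\mathbf M_t=\mathbf F_t\mathbf D_t\cdots\mathbf F_1\mathbf D_1$.

Thus $\mathbf M_L$ is the HMD matrix of Choromanski et al. (2019, Definition 4.1), and $\mathbf M_{TL}$ is a product of $T$ independent copies. The matrix $\mathbf M_t$ consists of $td/2$ Givens transformations. Applying it takes $td$ signed additions and one final rescaling.

The error $\mathcal W_k(\mathbf M_t)$ is non-increasing in $t$, since a new layer can be applied to both sides of a coupling.

## 4. Approximation Theory

We state the results here and prove them in the Appendix.

### 4.1. Wasserstein Analysis

**Theorem 4.1.** *For $1\le k\le d$ and $0\le r\le L$,*

$$\mathcal W_k(\mathbf M_{L+r})\le C\exp\left(-\tfrac1{42}\sqrt{r/k}\right).$$

The mechanism is that negating $u-v$ after a layer has the same effect as exchanging $u$ and $v$ before it. Conditionally on the first $L$ layers, each later layer therefore takes two independent arrays and exchanges a random subset of their rows. We show that this removes a definite fraction of their smoothed relative entropy, provided that individual rows are nearly Gaussian.

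The argument has several precedents. Successive conditioning along a butterfly underlies polar codes (Arıkan, 2009). Morris (2009) used the entropy produced by random exchanges to analyse the Thorp shuffle. Caputo & Sinclair (2018) proved entropy contraction for genetic crossover, following one offspring. Here we must control both offspring jointly.

### 4.2. Lower Bounds

Put $b_{d,k}=\min\{\sqrt{(k+1)/d},\,0.86\}$.

**Theorem 4.2.**

*(i) For $1\le k\le d$ and $r\ge0$, $\ \mathcal W_k(\mathbf M_{L+r})\ge2^{-(r+1)/k-2L/d}-b_{d,k}$.*

*(ii) For $0\le r\le L$, $\ \mathcal W_1(\mathbf M_{L-r})^2\ge2-2^{1-r/2}$.*

*(iii) For $T\ge1$, $\ \mathcal W_1(\mathbf S_T)\ge2^{1-T-1/d}-\sqrt{2/d}$.*

*(iv) Let $\mathbf M$ be any random product of Givens transformations and signed permutations, with $\mathcal W_1(\mathbf M)\le\epsilon$. The expected number of Givens factors is at least*

$$\frac d2\left((1-2\epsilon^2)L-2\log_2L-4\right).$$

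Parts (i) and (iii) use Shannon's rate-distortion bound. Part (iv) uses the matrix entropy of Ailon (2013), and permits arbitrary dependent choices of planes and angles.

**Corollary 4.3.** *Let $d\to\infty$, with $k$ and $r$ depending on $d$.*

*(a) For $0\le r\le L$, $\ \mathcal W_k(\mathbf M_{L+r})\to0$ if and only if $r/k\to\infty$.*

*(b) For fixed $T\ge2$, $\ \mathcal W_k(\mathbf M_{TL})\to0$ if and only if $k=o(\log d)$.*

*(c) If $r\to\infty$ and $r\le L$, then $\mathcal W_1(\mathbf M_{L-r})\to\sqrt2$ and $\mathcal W_1(\mathbf M_{L+r})\to0$.*

*(d) Achieving $\mathcal W_1\to0$ requires $(\frac12-o(1))d\log_2d$ Givens transformations. The HMD chain achieves it with $(\frac12+o(1))d\log_2d$.*

The HMD matrix thus sits at the cutoff of its own chain. By contrast, the commonly used three-block matrix $\mathbf S_3$ has error at least $\frac14-o(1)$. The HD chain needs $\Omega(\sqrt{\log d})$ blocks to match the error of two HMD matrices.

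### 4.3. Gaussian Kernel Analysis

Beating independent sampling requires mean squared error (MSE) of order $1/d$, which needs a separate calculation. Let $\mathbf z$ be the difference of two data points and let $\tau=\|\mathbf z\|$. The kernel value is $e^{-\tau^2/2}$, and its estimator with $d$ frequencies is

$$\widehat K_t=\frac1d\sum_{i=1}^d\cos\big(R_i(\mathbf M_t\mathbf z)_i\big),$$

where the $R_i$ are independent $\chi_d$ variables, independent of $\mathbf M_t$. Independent Gaussian frequencies give MSE $(1-e^{-\tau^2})^2/(2d)$. Define

$$v(\tau)=\tfrac12(1-e^{-\tau^2})^2-\tfrac12\tau^4e^{-\tau^2}.$$

The quantity $v(\tau)/d$ is the leading term in the variance bound of Yu et al. (2016) for exact OMC.

**Theorem 4.4.** *Fix $B>0$. Let $0\le r\le L$ and $n=2^r$. Uniformly over $\|\mathbf z\|\le B$,*

$$\mathrm{MSE}(\widehat K_{L+r})=\frac{v(\tau)}d+O_B\left(\frac1{n^2}+\frac1{d\sqrt n}\right).$$

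*If $\mathbf z$ is a multiple of a coordinate vector and $0<\tau\le1$, then*

$$\mathrm{MSE}(\widehat K_{L+r})^{1/2}\ge\frac{\tau^4}{24n}-\frac Cd.$$

For $0<\epsilon\le\tau\le B$ and large $d$, the chain therefore beats independent sampling once $r-L/2$ exceeds a constant depending on $\epsilon$ and $B$. This takes $\frac34d\log_2d+O(d)$ Givens transformations. Theorem 5.5 of Choromanski et al. (2019) uses an unspecified multiple of $d\log d$ Kac steps.

Conversely, if $r-L/2\to-\infty$, then $d\cdot\mathrm{MSE}\to\infty$ at a coordinate vector. With a single HMD matrix, the estimator is not consistent there.

## 5. Conclusion

The internal signs of HMD give a kind of convergence that no bounded number of HD blocks can give. They do so with an asymptotically minimal number of Givens transformations.

Our constants are not optimised, and the bounds are asymptotic in character. Two questions remain open. The upper bound on the error decays exponentially in $\sqrt{r/k}$, while the lower bound decays exponentially in $r/k$. Also, our upper bound gains nothing after the second HMD matrix, so it does not determine the mixing time when $k\gg\log d$.

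# Appendix

## A. Preliminaries

We write $\gamma$ for the standard Gaussian law or density in the relevant dimension, and $\mathbf g,\mathbf G$ for a standard Gaussian vector and matrix. Put $\operatorname{Ent}(\cdot)=\mathrm{KL}(\cdot\,\|\,\gamma)$, in nats. For a scalar random variable, $\|\cdot\|_p$ is its $L^p$ norm.

We use three standard facts.

- The squared Hellinger distance $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$ is convex and does not increase under marginalisation. It is at most both $\mathrm{KL}(p\|q)$ and $\|p-q\|_{L^1}$.
- A polynomial $f$ of degree $m$ in independent signs satisfies $\|f\|_p\le(p-1)^{m/2}\|f\|_2$ for $p\ge2$ (Bonami, 1970).
- In every dimension, $W_2(\mathbf Z,\mathbf G)^2\le2\operatorname{Ent}(\mathbf Z)$ (Talagrand, 1996).

A *$j$-cell* is a set of $2^j$ indices that share bits $j+1,\dots,L$. For $j\le L$, the matrix $\mathbf M_j$ is block diagonal on $j$-cells, with independent blocks. Within a cell there is one butterfly path from input $a$ to output $i$. Suppressing the shared bits, we get

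$$(\mathbf M_j)_{ia}=2^{-j/2}\prod_{m=1}^j(-1)^{i_ma_m}\,\mathbf D_m(i_1,\dots,i_{m-1},a_m,\dots,a_j).\tag{1}$$

For $j\ge1$, the factor $\mathbf D_1(a)$ makes the signs along any one row independent and uniform.

**Lemma A.1.** *If $\mathbf X^\top\mathbf X=\mathbf I_k$, then $W_2(\sqrt d\,\mathbf{QX},\mathbf G)\le b_{d,k}\sqrt{dk}$.*

*Proof.* The orthonormal polar factor of $\mathbf G\in\mathbb R^{d\times k}$ has the law of $\mathbf{QX}$. Let $s$ be a uniformly chosen singular value of $\mathbf G/\sqrt d$. Then $\mathbb Es^2=1$ and $\mathbb Es^4=1+u$, where $u=(k+1)/d\le3/2$. Hölder's inequality gives $\mathbb Es\ge(1+u)^{-1/2}$. The squared cost of the polar coupling, divided by $dk$, is

$$2-2\mathbb Es\le2-2(1+u)^{-1/2}\le\min\{u,0.86^2\}.\qquad\square$$

**Lemma A.2 (Energy balance).** *Let $\mathbf x$ be a unit vector and $\mathbf y=\sqrt d\,\mathbf M_L\mathbf x$. For a $j$-cell $\mathcal C$, put $E_{\mathcal C}=2^{-j}\sum_{\lambda\in\mathcal C}y_\lambda^2$. For $p\ge2$,*

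$$\|y_\lambda\|_p\le\sqrt p,\qquad\|E_{\mathcal C}-1\|_p\le3p^2\,2^{-j/2}.$$

*Proof.* By (1), $y_\lambda$ is a Rademacher sum of variance one. This gives the first bound. The second is trivial for $j=L$, so assume $j<L$.

Write indices as $(a,b)$, where $a$ consists of the first $j$ bits. Let $\mathcal C=\{(a,b_0)\}_a$, $\mathbf w=\mathbf M_j\mathbf x$ and $m_a=\sum_bw_{ab}^2$. By (1) and Bonami's inequality,

$$\|m_a\|_p\le\sum_b\|w_{ab}\|_{2p}^2\le2p\,2^{-j}.$$

The remaining layers do not mix different values of $a$. Hence $y_{ab_0}=2^{j/2}\sum_bs_{ab}w_{ab}$ for signs $s_{ab}$. Each $s_{ab}$ is $\mathbf D_{j+1}(a,b)$ times a sign determined by later layers. These signs are therefore independent, uniform and independent of $\mathbf w$. Now

$$E_{\mathcal C}-1=\sum_a\sum_{b\ne b'}s_{ab}s_{ab'}w_{ab}w_{ab'}.$$

Given $\mathbf w$, this has degree two and second moment at most $2\sum_am_a^2$. Bonami's and Minkowski's inequalities give

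$$\|E_{\mathcal C}-1\|_p\le p\Big(2\sum_a\|m_a\|_p^2\Big)^{1/2}\le3p^2\,2^{-j/2}.\qquad\square$$

**Lemma A.3 (One row).** *Let $\mathbf v_a\in\mathbb R^k$, $\boldsymbol\Gamma=\sum_a\mathbf v_a\mathbf v_a^\top$ and $0<\epsilon<1$. Let $p$ be the density of $\sqrt{1-\epsilon^2}\sum_as_a\mathbf v_a+\epsilon\mathbf g$, where the uniform signs $s_a$ and $\mathbf g$ are independent. Then*

$$\|p-\gamma\|_{L^1}\le C\epsilon^{-3}\sum_a\|\mathbf v_a\|^3+\epsilon^{-1}\|\boldsymbol\Gamma-\mathbf I\|_F.$$

*Proof.* We use Lindeberg's replacement method. For $|\varphi|\le1$, put $\psi(\mathbf u)=\mathbb E\varphi(\sqrt{1-\epsilon^2}\,\mathbf u+\epsilon\mathbf g)$. Differentiating the Gaussian density bounds the third derivative of $\psi$ along $\mathbf v$ by $C\|\mathbf v\|^3/\epsilon^3$. Signs and standard normals share their first two moments. Replacing the signs by normals one at a time therefore changes the expectation of $\psi$ by at most the first term of the bound.

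The sum now has the law of $\boldsymbol\Gamma^{1/2}\mathbf g'$. Since $\psi$ is $\epsilon^{-1}$-Lipschitz, replacing this by $\mathbf g'$ costs at most $\epsilon^{-1}\|\boldsymbol\Gamma^{1/2}-\mathbf I\|_F\le\epsilon^{-1}\|\boldsymbol\Gamma-\mathbf I\|_F$. Finally, $\mathbb E\psi(\mathbf g')=\int\varphi\,d\gamma$. $\square$

## B. Proof of Theorem 4.1

### B.1. Entropy Contraction under Random Exchanges

Call a random matrix *$\epsilon$-smooth* if it is the sum of a square-integrable random matrix and an independent copy of $\epsilon\mathbf G$.

**Lemma B.1.** *Let $\ell\ge1$, $\epsilon=e^{-\ell}$ and $\theta=1/(144k\ell)$. Let $\mathbf U,\mathbf V$ be independent $\epsilon$-smooth $n\times k$ matrices. Form a pair of matrices $\mathbf W$ by exchanging rows $\mathbf U_i$ and $\mathbf V_i$ with probability $\frac12$, independently for each $i$. Then*

$$\operatorname{Ent}(\mathbf W)\le(1-\theta)\big(\operatorname{Ent}(\mathbf U)+\operatorname{Ent}(\mathbf V)\big)+\sum_{\boldsymbol\xi}\left[4\theta\epsilon^2+\frac\theta2\big(\mathbb E\|\boldsymbol\xi\|^2-k\big)+\delta(\boldsymbol\xi)\right].$$

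*The sum runs over the $2n$ rows of $\mathbf U$ and $\mathbf V$, and $\delta(\boldsymbol\xi)$ is the $L^1$ distance between the density of $\boldsymbol\xi$ and $\gamma$.*

The rows within each matrix may depend on one another arbitrarily, and $\theta$ does not depend on $n$.

*Proof.* Let $p_i$ be the conditional density of $\mathbf U_i$ given $\mathbf U_{<i}$, and define $q_i$ likewise for $\mathbf V$. The random densities $p_i$ and $q_i$ are independent. The chain rule gives $\operatorname{Ent}(\mathbf U)=\sum_i\mathbb E\operatorname{Ent}(p_i)$, and similarly for $\mathbf V$.

*Step 1: the entropy removed.* Condition on $\mathbf U_{<i}$, $\mathbf V_{<i}$ and the first $i-1$ exchange decisions. The $i$th pair of rows of $\mathbf W$ then has density

$$m_i=\tfrac12(p_i\otimes q_i+q_i\otimes p_i).$$

This conditioning determines the earlier pairs. The chain rule and convexity therefore give $\operatorname{Ent}(\mathbf W)\le\sum_i\mathbb E\operatorname{Ent}(m_i)$. Moreover,

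$$\begin{aligned}\operatorname{Ent}(p_i)+\operatorname{Ent}(q_i)-\operatorname{Ent}(m_i)&=\tfrac12\mathrm{KL}(p_i\otimes q_i\|m_i)+\tfrac12\mathrm{KL}(q_i\otimes p_i\|m_i)\\&\ge\tfrac14h^2(p_i\otimes q_i,\,q_i\otimes p_i)\ \ge\ \tfrac14h^2(p_i,q_i).\end{aligned}$$

The mean $\mathbb Eq_i$ is the density of $\mathbf V_i$. By independence, convexity and the triangle inequality,

$$\mathbb Eh^2(p_i,q_i)\ge\mathbb Eh^2(p_i,\mathbb Eq_i)\ge\tfrac12\mathbb Eh^2(p_i,\gamma)-\delta(\mathbf V_i).$$

Average this with the same bound for $q_i$, and sum over $i$:

$$\operatorname{Ent}(\mathbf U)+\operatorname{Ent}(\mathbf V)-\operatorname{Ent}(\mathbf W)\ge\frac1{16}\sum_i\mathbb E\big[h^2(p_i,\gamma)+h^2(q_i,\gamma)\big]-\frac18\sum_{\boldsymbol\xi}\delta(\boldsymbol\xi).\tag{2}$$

*Step 2: from Hellinger distance to entropy.* We use a pointwise form of a comparison of Birgé & Massart (1998):

$$u\log u-u+1\le(2+\log_+u)(\sqrt u-1)^2\qquad(u\ge0).$$

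To check it, put $s=\sqrt u$. The left side and its derivative in $s$ vanish at $s=1$, and its second derivative is $4+4\log s$.

The noise in row $i$ is independent of the earlier rows, so $p_i\le(2\pi\epsilon^2)^{-k/2}$. Hence $\log_+(p_i/\gamma)(\mathbf x)\le k\ell+\|\mathbf x\|^2/2$. Put $R=12k\ell$, so that $2+k\ell+R/2\le9k\ell$. Apply the pointwise inequality with $u=p_i/\gamma$ and integrate against $\gamma$. Using $(\sqrt{p_i}-\sqrt\gamma)^2\le p_i+\gamma$, we obtain

$$\operatorname{Ent}(p_i)\le9k\ell\,h^2(p_i,\gamma)+\frac12\int(\|\mathbf x\|^2-R)_+\,(p_i+\gamma).$$

The Gaussian tail satisfies

$$\mathbb E(\|\mathbf g\|^2-R)_+\le4\,\mathbb Ee^{(\|\mathbf g\|^2-R)/4}=4\cdot2^{k/2}e^{-3k\ell}\le4\epsilon^2.$$

Since $(u-R)_+=u-\min(u,R)$, we also have

$$\mathbb E(\|\mathbf U_i\|^2-R)_+\le4\epsilon^2+\mathbb E\|\mathbf U_i\|^2-k+R\,\delta(\mathbf U_i).$$

Therefore

$$\mathbb E\operatorname{Ent}(p_i)\le9k\ell\,\mathbb Eh^2(p_i,\gamma)+4\epsilon^2+\tfrac12\big(\mathbb E\|\mathbf U_i\|^2-k\big)+6k\ell\,\delta(\mathbf U_i).$$

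The same holds for $q_i$. Multiply these bounds by $\theta$ and substitute into (2). The lemma follows because $9k\ell\theta=\frac1{16}$ and $6k\ell\theta+\frac18<1$. $\square$

### B.2. Iterating along the Layers

Put $\ell=\frac1{42}\sqrt{r/k}$ and $\epsilon=e^{-\ell}$. Since $\mathcal W_k\le\sqrt2$, we may assume $\ell\ge1$. Then $r\ge1764k$.

Fix $\mathbf X$ with orthonormal columns, and let $\mathbf Y=\sqrt d\,\mathbf M_L\mathbf X$. Define

$$\mathbf A_0=\mathbf D_{L+1}\mathbf Y,\qquad\mathbf A_j=\mathbf D_{L+j+1}\mathbf F_j\mathbf A_{j-1}\quad(1\le j\le r-1).$$

Then $\sqrt d\,\mathbf M_{L+r}\mathbf X=\mathbf F_r\mathbf A_{r-1}$, and $\|\mathbf A_j\|_F^2=dk$ for all $j$. With $\mathbf G$ independent of all signs, set

$$\mathbf Z_j=\sqrt{1-\epsilon^2}\,\mathbf A_j+\epsilon\mathbf G,\qquad\Delta_j=\frac1d\,\mathbb E\operatorname{Ent}\big(\mathrm{Law}(\mathbf Z_j\mid\mathbf Y)\big).$$

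Given $\mathbf Y$, the matrix $\mathbf Z_j$ has second moment $dk$, and its differential entropy is at least that of $\epsilon\mathbf G$. Hence $\Delta_j\le k\ell$.

*Individual rows.* Given $\mathbf Y$, a row of $\mathbf A_j$ in the $j$-cell $\mathcal C$ has the law of $\sum_{a\in\mathcal C}s_a\mathbf v_a$, where $\mathbf v_a=2^{-j/2}\mathbf Y_a$. Lemma A.2 gives

$$\mathbb E\sum_a\|\mathbf v_a\|^3\le Ck^{3/2}2^{-j/2}.$$

For a unit vector $\mathbf u\in\mathbb R^k$, the number $\mathbf u^\top\boldsymbol\Gamma\mathbf u$ equals $E_{\mathcal C}$ for the input $\mathbf{Xu}$. Taking $\mathbf u=\mathbf e_p$ and $\mathbf u=(\mathbf e_p\pm\mathbf e_q)/\sqrt2$ in Lemma A.2 yields $\mathbb E\|\boldsymbol\Gamma-\mathbf I\|_F\le Ck2^{-j/2}$. By Lemma A.3, every row $\boldsymbol\xi$ of $\mathbf Z_j$ satisfies

$$\mathbb E\,\delta(\boldsymbol\xi\mid\mathbf Y)\le Ck^{3/2}\epsilon^{-3}2^{-j/2}.\tag{3}$$

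*One layer.* Condition on $\mathbf Y$ and let $j\le r-2$. By rotation invariance of the noise, $\mathbf Z_{j+1}$ has the law of $\mathbf{DF}_{j+1}\mathbf Z_j$, where $\mathbf D$ is a fresh sign matrix.

Let $\mathbf D'$ have fresh random signs at indices with $\lambda_{j+1}=1$, and ones elsewhere. Then $\mathbf{DD}'$ has the same law as $\mathbf D$. Also $\mathbf D'\mathbf F_{j+1}=\mathbf F_{j+1}\boldsymbol\Sigma$, where $\boldsymbol\Sigma$ exchanges the two rows of each pair independently with probability $\frac12$. The independent orthogonal map $\mathbf{DF}_{j+1}$ preserves $\gamma$, so it cannot increase $\operatorname{Ent}$. Thus, conditionally,

$$\operatorname{Ent}(\mathbf Z_{j+1})\le\operatorname{Ent}(\boldsymbol\Sigma\mathbf Z_j).$$

The restrictions of $\mathbf Z_j$ to different $j$-cells are conditionally independent and $\epsilon$-smooth. Apply Lemma B.1 to the two halves of each $(j+1)$-cell, and sum over cells. The terms $\mathbb E\|\boldsymbol\xi\|^2-k$ sum to zero. Averaging over $\mathbf Y$ and using (3) gives

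$$\Delta_{j+1}\le(1-\theta)\Delta_j+4\theta\epsilon^2+Ck^{3/2}\epsilon^{-3}2^{-j/2}.$$

*Conclusion.* Iterate from index $\lceil r/2\rceil$ to index $r-1$, which takes at least $r/4$ steps. Since $\theta r/4=1764\ell/576\ge3\ell$,

$$\Delta_{r-1}\le k\ell\epsilon^3+4\epsilon^2+Ck^{3/2}\epsilon^{-3}2^{-r/4}\le Ck\epsilon^2.$$

The last step uses $k\le r$ and $\epsilon^{-5}\le e^{\sqrt r}$.

By convexity, the unconditional law satisfies $\operatorname{Ent}(\mathbf Z_{r-1})\le d\Delta_{r-1}$. Talagrand's inequality then gives $W_2(\mathbf Z_{r-1},\mathbf G)\le C\epsilon\sqrt{dk}$. We also have $\mathbb E\|\mathbf Z_{r-1}-\mathbf A_{r-1}\|_F^2\le2\epsilon^2dk$, and $\mathbf F_r$ preserves both distances and $\gamma$. Lemma A.1 now yields

$$\mathcal W_k(\mathbf M_{L+r})\le C\epsilon+\sqrt{(k+1)/d}.$$

The last term is at most $\sqrt{(r+1)2^{-r}}\le C\epsilon$. $\square$

## C. Proofs of Theorem 4.2 and Corollary 4.3

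**Lemma C.1.** *Suppose $\mathbf{MX}$ takes at most $N$ values for some $\mathbf X$ with $\mathbf X^\top\mathbf X=\mathbf I_k$. Then $\mathcal W_k(\mathbf M)\ge N^{-1/(dk)}-b_{d,k}$.*

*Proof.* Couple $\mathbf A=\sqrt d\,\mathbf{MX}$ with $\mathbf G$, and write $\mathbb E\|\mathbf G-\mathbf A\|_F^2=dk\sigma^2$. The mutual information between $\mathbf A$ and $\mathbf G$ is at most $\log N$. The differential entropy of $\mathbf G$ given $\mathbf A$ is at most that of $\mathbf G-\mathbf A$, which is at most $\frac{dk}2\log(2\pi e\sigma^2)$. Hence $\log N\ge-dk\log\sigma$. Apply Lemma A.1 and the triangle inequality. $\square$

**Proof of Theorem 4.2.**

(i) Let $j=\lceil\log_2k\rceil$. Take the columns of $\mathbf X$ to be coordinate vectors within one $j$-cell. Then $\mathbf M_j\mathbf X$ is supported on that cell and depends on $j2^j\le2kL$ signs. Each row of $\mathbf M_L\mathbf X$ is $\pm2^{-(L-j)/2}$ times the row of that cell with the same first $j$ bits. So $\mathbf M_{L+r}\mathbf X$ takes at most $2^{2kL+(r+1)d}$ values, and Lemma C.1 applies.

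(ii) The image of a coordinate vector is a unit vector supported on a fixed set of $2^{-r}d$ indices. Under any coupling, its expected inner product with a uniform unit vector is at most $2^{-r/2}$.

(iii) On a coordinate vector, only one sign of $\mathbf D_1$ matters. Apply Lemma C.1 with $N=2^{(T-1)d+1}$.

(iv) Put $\Phi(\mathbf M)=-\sum_{i,j}M_{ij}^2\log_2M_{ij}^2$. This vanishes at the identity and is unchanged by signed permutations.

Consider left multiplication by a Givens transformation. In each column, it preserves the sum $m$ of the two affected squared entries. Their contribution to $\Phi$ stays between $-m\log_2m$ and $-m\log_2m+m$. The values of $m$ sum to $2$ over the columns, so $\Phi$ increases by at most $2$. The number of Givens factors is therefore at least $\Phi(\mathbf M)/2$.

Now couple a column $\mathbf w$ of $\mathbf M$ to a uniform unit vector $\mathbf u$, with $\mathbb E\|\mathbf w-\mathbf u\|^2\le\epsilon^2$. The set $S=\{i:w_i^2>L^2/d\}$ has at most $d/L^2$ elements. Since $\mathbb E\sum_iu_i^4\le3/d$, Cauchy–Schwarz gives $\mathbb E\|\mathbf u_S\|^2\le\sqrt3/L$. Thus $\mathbb E\|\mathbf w_S\|^2\le2\epsilon^2+4/L$.

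The column contributes at least $(1-\|\mathbf w_S\|^2)L-2\log_2L$ to $\Phi$. Take expectations and sum over the $d$ columns. $\square$

**Proof of Corollary 4.3.** Sufficiency in (a) and (b) follows from Theorem 4.1 and monotonicity in $t$.

For necessity, take $r=(T-1)L$ in case (b), so that $r=O(L)$ in both cases. Pass to a subsequence on which $r/k$ is bounded. Where $k\le\sqrt d$, we have $b_{d,k}\to0$, and the bound in Theorem 4.2(i) stays away from zero. Where $k>\sqrt d$, we have $(r+1)/k\to0$, and that bound is at least $0.14-o(1)$.

Part (c) combines (a) with Theorem 4.2(ii). Part (d) combines Theorem 4.2(iv) with the choice $r=\lceil\sqrt L\rceil$. $\square$

## D. Proof of Theorem 4.4

Implied constants may depend on $B$ and on the order of an $L^p$ norm. Write $\mathbf z=\tau\mathbf x$ with $\|\mathbf x\|=1$. Put

$$\mathbf y=\sqrt d\,\mathbf M_L\mathbf x,\qquad\boldsymbol\xi=\sqrt d\,\mathbf M_{L+r}\mathbf x,\qquad\widetilde K=\frac1d\sum_i\cos(\tau\xi_i).$$

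*Removing the radii.* The variables $u_i=R_i/\sqrt d-1$ satisfy $|\mathbb Eu_i|+\mathbb Eu_i^2=O(1/d)$ and $\mathbb Eu_i^4=O(1/d^2)$. Taylor's theorem gives

$$\widehat K_{L+r}-\widetilde K=\frac1d\sum_i\left[-\tau\xi_i\sin(\tau\xi_i)\,u_i+O(\xi_i^2u_i^2)\right].$$

Since $\sum_i\xi_i^2=d$ and the $u_i$ are independent,

$$\|\widehat K_{L+r}-\widetilde K\|_2=O(1/d).\tag{4}$$

It suffices to prove the MSE formula for $\widetilde K$. Indeed, (4) then changes the MSE by $O(d^{-3/2}+(nd)^{-1})$, which is within the stated error. The formula is trivial for $r=0$, so assume $r\ge1$.

*Set-up within a cell.* Given $\mathbf y$, different $r$-cells are independent. Within one of them, $\boldsymbol\xi=\mathbf N\mathbf D_{L+1}\mathbf y$. Here $\mathbf N$ is orthogonal, has entries $\pm n^{-1/2}$, and is independent of $\mathbf D_{L+1}$ and $\mathbf y$. With sums over the cell, put

$$w_a=\frac{y_a}{\sqrt n},\qquad E=\sum_aw_a^2,\qquad\kappa=\sum_aw_a^4,\qquad\zeta=\kappa^2+\sum_aw_a^6.$$

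Lemma A.2 gives

$$\|E-1\|_p=O(n^{-1/2}),\qquad\|\kappa\|_p=O(n^{-1}),\qquad\|\zeta\|_p=O(n^{-2}).\tag{5}$$

For all real numbers $c_a$,

$$\prod_a\cos c_a=e^{-\sum c_a^2/2}\Big(1-\tfrac1{12}\sum c_a^4\Big)+O\Big(\sum c_a^6+\big(\textstyle\sum c_a^4\big)^2\Big).\tag{6}$$

This is trivial if $\sum c_a^4\ge1$. Otherwise it follows by expanding $\log\cos$.

*Conditional mean.* By (6),

$$\mathbb E[\cos(\tau\xi_i)\mid\mathbf y]=\prod_a\cos(\tau w_a)=e^{-\tau^2/2}\Big(1-\frac{\tau^2}2(E-1)\Big)+O\big((E-1)^2+\kappa+\zeta\big).$$

The average of $E$ over the cells is exactly one. Hence (5) gives

$$\big\|\mathbb E[\widetilde K\mid\mathbf y]-e^{-\tau^2/2}\big\|_2=O(1/n).\tag{7}$$

*Correlations.* For $i,l$ in the same cell, put $s_a=nN_{ia}N_{la}\in\{\pm1\}$ and $\rho_{il}=\sum_as_aw_a^2$. Then $\rho_{ii}=E$, and orthogonality of $\mathbf N$ gives $\sum_l\rho_{il}^2=n\kappa$. Thus

$$\sum_{l\ne i}(\rho_{il}^2-\kappa)=\kappa-E^2.\tag{8}$$

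Suppose $i\ne l$, and let $j$ be the first bit at which they differ. By (1), $s_a=(-1)^{a_j}\sigma(a_{j+1},\dots,a_r)$ for signs $\sigma$ independent of $\mathbf y$. If $j<r$, these signs are independent and uniform, because each contains its own two entries of $\mathbf D_{L+j+1}$. If $j=r$, there is only one sign.

So $\rho_{il}$ is a signed sum of $n/2^j$ terms of the form $(2^{j-1}/n)(E_{\mathcal C}-E_{\mathcal C'})$, where $\mathcal C,\mathcal C'$ are $(j-1)$-cells. Lemma A.2, with Bonami's and Minkowski's inequalities, gives

$$\|\rho_{il}\|_4^2\le C\,\frac n{2^j}\Big(\frac{2^j}n\Big)^22^{-j}=\frac Cn.\tag{9}$$

*Conditional variance.* Given $\mathbf y$ and $\mathbf N$, the variables $\xi_i\pm\xi_l$ are Rademacher sums whose coefficients have magnitudes $(1\pm s_a)|w_a|$. Put $\kappa'=\sum_as_aw_a^4$. By (6),

$$\begin{aligned}\mathbb E[\cos(\tau\xi_i)\cos(\tau\xi_l)\mid\mathbf y,\mathbf N]&=\frac12\sum_\pm e^{-\tau^2(E\pm\rho_{il})}\Big(1-\frac23\tau^4(\kappa\pm\kappa')\Big)+O(\zeta)\\&=e^{-\tau^2E}\Big(1+\frac{\tau^4}2\rho_{il}^2-\frac23\tau^4\kappa\Big)+O\big(\rho_{il}^4+|\rho_{il}|\kappa+\zeta\big).\end{aligned}$$

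The remainder is uniform because $|\rho_{il}|\le E$ and $|\kappa'|\le\kappa$.

The product of the two conditional means is $e^{-\tau^2E}(1-\tau^4\kappa/6)+O(\zeta)$, and it does not depend on $\mathbf N$. For $l\ne i$, the covariance given $\mathbf y$ is therefore the average over $\mathbf N$ of

$$\tfrac12\tau^4e^{-\tau^2E}(\rho_{il}^2-\kappa)+O\big(\rho_{il}^4+|\rho_{il}|\kappa+\zeta\big).$$

For $l=i$, (6) gives the variance $\frac12(1-e^{-\tau^2E})^2+O(\kappa+\zeta)$. Sum over $l$ using (8), and bound the errors using (5) and (9):

$$\begin{aligned}\mathbb E\sum_l\operatorname{Cov}\big(\cos(\tau\xi_i),\cos(\tau\xi_l)\mid\mathbf y\big)&=\mathbb E\Big[\tfrac12(1-e^{-\tau^2E})^2-\tfrac12\tau^4E^2e^{-\tau^2E}\Big]+O(n^{-1/2})\\&=v(\tau)+O(n^{-1/2}).\end{aligned}$$

Hence $\mathbb E\operatorname{Var}(\widetilde K\mid\mathbf y)=(v(\tau)+O(n^{-1/2}))/d$. Adding the square of (7) proves the MSE formula.

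*Lower bound.* Let $\mathbf x$ be a coordinate vector and $0\le r\le L$. Then $y_a=\pm1$ for every $a$, so $\mathbb E\widetilde K=\cos^n(\tau/\sqrt n)$. For $|u|\le1$ we have $0<\cos u\le e^{-u^2/2-u^4/12}$. For $0<\tau\le1$, it follows that

$$e^{-\tau^2/2}-\mathbb E\widetilde K\ge e^{-1/2}\big(1-e^{-\tau^4/(12n)}\big)\ge\frac{\tau^4}{24n}.$$

Together with (4), this proves the second claim. $\square$
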